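# Tracking Performance of LMS Combinations with Coefficients Feedback for Every Cycle Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic coefficients feedback prevents a combination of two LMS filters from stagnating by resetting both filters to the combined coefficient vector every $L$ iterations. Chamon and Lopes derived its steady-state error by treating short cycles as $L=1$ and invoking separation and small-variance approximations. They concluded that the combination tracks like an optimally tuned LMS filter. We prove a steady-state theorem that uses none of these approximations. It gives the supervisor equilibrium and the excess mean-square error to first order in the step sizes, with remainders uniform in $L$. The earlier error formula extends to every cycle period when the supervisor is not saturated, but the step size at which it is evaluated must be corrected. For input eigenvalue spread $\kappa$, short cycles can lose a factor $(\kappa+1)/(2\sqrt\kappa)$ against the best LMS filter, and this bound is sharp. Long cycles restore universality. Intermediate cycles with a saturated supervisor can beat the best LMS filter by a factor of order $\kappa^{1/4}$, and by no more.

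## I. Introduction

The step size of an adaptive filter (AF) trades gradient noise against tracking lag, and its best value depends on statistics that are seldom known. Combinations of AFs avoid this choice by running a fast and a slow filter and letting a supervisor mix them [2], [3]. When the filters run independently, the usual models predict that the combination is *universal*, i.e., at least as accurate as its better component.

Cyclic coefficients feedback was introduced in [4] to speed up such combinations. Chamon and Lopes [1, Theorem 1] express its steady-state excess mean-square error (EMSE) as that of a single LMS filter, whose step size the supervisor tunes optimally. Their derivation makes four approximations: the combination behaves as if $L=1$, the supervisor separates from the filter errors, the supervisor has negligible variance, and the regressor norm is independent of the errors.

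To our knowledge, these approximations have not been removed. The deterministic bounds of [5] compare a mixture with the realized outputs of its components, which under feedback depend on the supervisor itself. The universality results for networks with feedback in [6] assume ideal supervisors and $L\to\infty$. Rigorous analyses of step size adaptation [7], [8] treat a different algorithm, which propagates the derivative of the coefficients with respect to the step size.

In this work, we improve [1, Theorem 1] by

- deriving the supervisor equilibrium and the EMSE for every $L$, without the four approximations and with remainders uniform in $L$;
- showing that the single-filter formula of [1] does not require short cycles;
- correcting the step size in that formula and finding the exact worst-case loss;
- determining, up to a constant, how much the topology can gain over the best LMS filter.

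The proofs adapt three classical tools: energy conservation [9], Poisson equations for stochastic approximation [7], and block arguments for dependent regressors [10]. The loss we find is an instance of the short-horizon bias described in [11], where greedy step sizes are shown to be optimal for spherical problems but not in general.

**Notation.** $|\cdot|$ is the Euclidean or spectral norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. A dot denotes a derivative in time and a prime any other derivative. The constants $c,C>0$ may change from line to line.

## II. Combinations with Cyclic Coefficients Feedback

### A. The component filters

Given regressors $u_i\in\mathbb R^M$ and measurements $d(i)$, two LMS filters with step sizes $\mu_1>\mu_2>0$ update *a priori* coefficients $w_{n,a}$ by
$$w_{n,i}=w_{n,a}+\mu_nu_i\,[d(i)-u_i^Tw_{n,a}],\qquad n=1,2.$$

### B. The topology

The global coefficients are $w_i=\eta(i)w_{1,i}+[1-\eta(i)]w_{2,i}$. When $L$ divides $i$, both filters use $w_{n,a}=w_{i-1}$. Otherwise $w_{n,a}=w_{n,i-1}$.

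### C. The supervisor

With $e(i)=d(i)-u_i^Tw_{i-1}$, the supervisor of [1] is
$$a(i)=\Pi\big[a(i-1)+\mu_a\,e(i)\,u_i^T(w_{1,i-1}-w_{2,i-1})\,f'(a(i-1))\big],\qquad \eta(i)=f(a(i)),$$
where $\Pi$ saturates to $[a_{\min},a_{\max}]$. For $L=1$ and $f(a)=a$, this is essentially the variable step size rule of [12].

## III. Steady-State and Tracking Performance

Let $d(i)=u_i^Tw_i^o+v(i)$ and $w^o_i=w^o_{i-1}+q_i$, with deterministic initial conditions. Our assumptions concern only the data and the design parameters.

**A.1** (*Data*). The sequences $\{u_i\}$, $\{v(i)\}$, $\{q_i\}$ are mutually independent and have finite moments of all orders. The last two are zero-mean i.i.d., with variance $\sigma^2>0$ and covariance $Q\succeq0$. The regressors are strictly stationary with $R=\mathbb Eu_iu_i^T\succ0$. They are $D$-dependent: $\{u_j:j<i-D\}$ is independent of $\{u_j:j\ge i\}$.

**A.2** (*Slow adaptation*). $\mu_n=\varepsilon m_n$ and $q_i=\varepsilon\xi_i$, where $m_1>m_2>0$ and the law of $\xi_i$ are fixed.

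**A.3** (*Activation*). On $[a_{\min},a_{\max}]$, $f$ is $C^3$, $f'>0$, and the range $\mathcal I$ of $f$ lies in $[0,1]$.

Independent regressors have $D=0$. A delay line fed by white or moving-average noise has finite $D$. The scaling in A.2 makes gradient noise and lag comparable. A.3 covers the sigmoid, the rescaled sigmoid [3], and the affine supervisor restricted to $[0,1]$.

All constants may depend on the fixed objects in A.1–A.3, but **never on $\varepsilon$, $\mu_a$ or $L$**. Set
$$\ell=\min(L,1/\varepsilon),\qquad\theta=\varepsilon\ell,\qquad
(\varepsilon_D,\tau)=\begin{cases}(\varepsilon,\ \mu_a+\varepsilon),&D=0,\\(\sqrt\varepsilon,\ \mu_a+\sqrt\varepsilon+1/L),&D>0.\end{cases}$$

Since the errors oscillate within a cycle, we use the time average $\langle X\rangle=\lim_T T^{-1}\sum_{i<T}\mathbb EX(i)$. The limit is taken along any sequence of horizons on which the averages involved converge, so our bounds hold for every limit point. The EMSE is $\zeta=\langle[u_i^T(w^o_i-w_{i-1})]^2\rangle$.

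To state the result, let $\lambda_k$ be the eigenvalues of $R$ and $Q_k$ the diagonal entries of $Q$ in a corresponding orthonormal eigenbasis. For $\eta\in[0,1]$, write $\eta_1=\eta$, $\eta_2=1-\eta$ and $\bar\mu(\eta)=\eta_1\mu_1+\eta_2\mu_2$. For $m,n\in\{1,2\}$, define
$$S^k_{mn}=\frac{\mu_m\mu_n\sigma^2\lambda_k+Q_k}{(\mu_m+\mu_n)\lambda_k},\qquad
K_k=\frac{\sum_{m,n}\eta_m\eta_nS^k_{mn}\,(1-e^{-(\mu_m+\mu_n)\lambda_kL})}{\sum_{m,n}\eta_m\eta_n\,(1-e^{-(\mu_m+\mu_n)\lambda_kL})},$$
$$P^k_{mn}(t)=S^k_{mn}+(K_k-S^k_{mn})\,e^{-(\mu_m+\mu_n)\lambda_kt},\qquad
\zeta_{mn}(\eta)=\frac1L\sum_{t=1}^L\sum_k\lambda_kP^k_{mn}(t).\tag{1}$$
The EMSE and the mean supervisor update will be described by
$$Z(\eta)=\sum_{m,n}\eta_m\eta_n\zeta_{mn}(\eta),\qquad G(\eta)=\sum_m\eta_m\,[\zeta_{m2}(\eta)-\zeta_{m1}(\eta)].$$
Finally, the first-order EMSE of a standalone LMS filter is [3, Table II]
$$J(\mu)=\tfrac12\big[\mu\sigma^2\operatorname{Tr}R+\mu^{-1}\operatorname{Tr}Q\big].$$
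For $Q\neq0$, its minimum $J^o=\sigma\sqrt{\operatorname{Tr}R\operatorname{Tr}Q}$ is attained at $\mu^o=\sqrt{\operatorname{Tr}Q/(\sigma^2\operatorname{Tr}R)}$.

**Theorem 1.** *Under A.1–A.3, $G$ is strictly decreasing on $[0,1]$. Let $\eta^\star$ be its zero in $\mathcal I$. If there is none, let $\eta^\star$ be the left endpoint of $\mathcal I$ when $G<0$ on $\mathcal I$, and the right endpoint when $G>0$. There is $\varepsilon_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$, $0<\mu_a\le1$ and $L\ge1$.*

*(i) The supervisor and the EMSE satisfy*
$$\langle(\eta(i)-\eta^\star)^2\rangle=O(\tau),\qquad\zeta=Z(\eta^\star)+O(\varepsilon\sqrt\tau).$$

*(ii) If $G(\eta^\star)=0$ or $\eta^\star\in\{0,1\}$, then*
$$\zeta=J(\bar\mu(\eta^\star))+O(\varepsilon\sqrt\tau).\tag{2}$$
*If $\eta^\star$ is at least a fixed distance from the endpoints of $\mathcal I$, the remainder is $O(\varepsilon\tau)$, with a constant that also depends on this distance.*

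*(iii) If $\mathcal I=[0,1]$, then $\zeta=\langle J(\bar\mu(\eta(i)))\rangle+O(\varepsilon(\mu_a+\varepsilon_D))$.*

Since $Z$ and $J$ are of order $\varepsilon$, the relative errors vanish with $\tau$. The expression in [1, Theorem 1] equals $J(\bar\mu)(1+O(\varepsilon))$, so (2) proves its leading term and extends it to all cycle periods. The step size, however, is determined by $G$ and need not minimize $J$ (Section IV).

For dependent regressors, parts (i) and (ii) are informative only when $L$ is large. Part (iii) has no such restriction. It shows that a supervisor with full range cannot beat $J^o$ to first order for any $L$. For filters running independently, this was predicted by the approximate model in [3, Sec. III-B].

We prove the theorem in three steps. Section III-A relates $Z$, $G$ and $J$. Section III-B shows that $Z$ and $G$ describe the actual filters, and Section III-C locates the supervisor.

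### A. Global steady-state analysis

The four factors $1-e^{-(\mu_m+\mu_n)\lambda_kL}$ lie between $c\theta$ and $C\theta$. Hence $K_k$ and its first two derivatives in $\eta$ are $O(\varepsilon)$. For $t\le L$, the difference $P^k_{mn}(t)-K_k$ and its first two derivatives are $O(\varepsilon\theta)$. Therefore
$$Z,Z',Z''=O(\varepsilon),\qquad G,G',G''=O(\varepsilon\theta).\tag{3}$$

Fix a mode $k$ and drop its index where convenient. Let $\alpha_n=\mu_n\lambda$, $\alpha=\alpha_1-\alpha_2$, and
$$\rho(t)=\eta_1e^{-\alpha_1t}+\eta_2e^{-\alpha_2t},\qquad\delta(t)=e^{-\alpha_2t}-e^{-\alpha_1t}.$$
Definition (1) can be rewritten as
$$P_{mn}(t)=Ke^{-(\alpha_m+\alpha_n)t}+\Big(\frac{\sigma^2}{\lambda}\alpha_m\alpha_n+Q_k\Big)\int_0^te^{-(\alpha_m+\alpha_n)s}ds,$$
which shows that $P(t)\succeq0$. The functions $p=\sum_{m,n}\eta_m\eta_nP_{mn}$ and $\gamma=\sum_m\eta_m(P_{m2}-P_{m1})$ are then
$$p(t)=K\rho^2+\int_0^t\Big(\frac{\sigma^2}\lambda\dot\rho^2+Q_k\rho^2\Big),\qquad
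\gamma(t)=K\rho\delta+\int_0^t\Big(\frac{\sigma^2}\lambda\dot\rho\dot\delta+Q_k\rho\delta\Big).\tag{4}$$
The definition of $K$ says exactly that $p(L)=p(0)=K$. Thus
$$K=\frac{\sigma^2}\lambda K^v+Q_kK^q,\qquad K^v=\frac{\int_0^L\dot\rho^2}{1-\rho(L)^2},\qquad K^q=\frac{\int_0^L\rho^2}{1-\rho(L)^2}.\tag{5}$$

**Proposition 1.** *For $\eta\in[0,1]$,*
$$Z(\eta)=J(\bar\mu)+\frac{\eta(1-\eta)(\mu_1-\mu_2)}{\bar\mu}\,G(\eta)+O(\varepsilon^2).\tag{6}$$

*Proof.* From $\dot P_{mn}=-(\mu_m+\mu_n)\lambda P_{mn}+\mu_m\mu_n\sigma^2\lambda+Q_k$, we get
$$\dot p=-2\bar\mu\lambda p+2\eta(1-\eta)(\mu_1-\mu_2)\lambda\gamma+\bar\mu^2\sigma^2\lambda+Q_k.$$
Since $\int_0^L\dot p=0$ and $\ddot p=O(\varepsilon^3)$, the average of $\dot p$ over $t=1,\dots,L$ is $O(\varepsilon^3)$. Average the display, sum over the modes, and divide by $2\bar\mu$. ∎

Identity (6) explains why short cycles are unnecessary. The term that depends on $L$ is proportional to the mean supervisor update, which vanishes at an unsaturated equilibrium.

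### B. Component filters steady-state analysis

At the start of iteration $i$, write $a=a(i-1)$, $\eta=f(a)$, $u=u_i$, $v=v(i)$, and
$$x_n=w_i^o-w_{n,i-1},\qquad z=(x_1,x_2),\qquad x=\eta_1x_1+\eta_2x_2,\qquad r=x_2-x_1.$$
The *phase* $t\in\{1,\dots,L\}$ is given by $t\equiv i\pmod L$. A check marks a value after feedback, so $\check x_n=x$ if $t=L$ and $\check x_n=x_n$ otherwise. A superscript $+$ marks the next iteration. Then
$$x_n^+=(I-\mu_nuu^T)\check x_n+\omega_n,\qquad\omega_n=q_{i+1}-\mu_nuv,\tag{7}$$
$$a^+=\Pi(a+\Delta),\qquad\Delta=\mu_af'(a)(u^Tx+v)\,u^Tr.\tag{8}$$

We write $X=O_*(b)$ if, for each $p$, $\limsup_i\|X(i)\|_p\le C_pb$ whenever $\varepsilon$ is below a threshold depending on $p$. By Hölder's inequality, such bounds multiply. Only finitely many $p$ are needed, and these determine $\varepsilon_0$.

**Proposition 2.** *$z=O_*(\sqrt\varepsilon)$ and $r=O_*(\sqrt{\varepsilon\theta})$. Consequently, $\Delta=O_*(\mu_a\sqrt{\varepsilon\theta})$ and $z^+-\check z=O_*(\varepsilon)$.*

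*Proof.* See Appendix A. ∎

The next result replaces the separation assumptions of [1].

**Proposition 3.** *Let $\psi$ have $C^2$ norm $O(1)$ on $[a_{\min},a_{\max}]$. Then*
$$\zeta=\langle Z(\eta)\rangle+O(\varepsilon(\mu_a+\varepsilon_D)),\tag{9}$$
$$\langle\psi(a)\,x^Tuu^Tr\rangle=\langle\psi(a)G(\eta)\rangle+O(\varepsilon\theta\tau).\tag{10}$$

*Proof.* See Appendix B. ∎

### C. Supervisor steady-state analysis

Under feedback, the $\zeta_{mn}$ depend on $\eta$. The function $G$ is therefore nonlinear, and uniqueness of the equilibrium requires proof.

**Proposition 4.** *$G'(\eta)\le-c\,\varepsilon\theta$ on $[0,1]$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Let $a^\star=f^{-1}(\eta^\star)$. Saturation does not increase the distance to $a^\star$, so
$$(a^+-a^\star)^2\le(a-a^\star)^2+2(a-a^\star)\Delta+\Delta^2.$$
Average this inequality. The squared distances telescope, the part of $(a-a^\star)\Delta$ containing $v$ has mean zero, and $\langle\Delta^2\rangle=O(\mu_a^2\varepsilon\theta)$. By (10),
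$$-\langle(a-a^\star)f'(a)G(\eta)\rangle\le C\varepsilon\theta\tau.$$
The definition of $\eta^\star$ gives $(a-a^\star)G(\eta^\star)\le0$. By Proposition 4, the left side is therefore at least $c\varepsilon\theta\langle(\eta-\eta^\star)^2\rangle$. This proves the first claim of (i). The second follows from (9) and (3), and (6) then gives (2).

Next, let $\psi$ be as in Proposition 3 and vanish at both endpoints. Let $\Psi'=\psi/f'$ on the interval and $\Psi'=0$ outside it. Then $\Psi'$ is Lipschitz and $\Psi(a^+)=\Psi(a+\Delta)=\Psi(a)+\Psi'(a)\Delta+O(\Delta^2)$. Averaging and using (10) gives
$$\langle\psi(a)G(\eta)\rangle=O(\varepsilon\theta\tau).\tag{11}$$

If $\eta^\star$ is away from the endpoints, take $\psi$ to be a smooth bump with $\psi(a^\star)=1$. By (3),
$$\psi(a)G(\eta)=G'(\eta^\star)(\eta-\eta^\star)+O(\varepsilon\theta(\eta-\eta^\star)^2).$$
Thus (11), part (i) and Proposition 4 yield $\langle\eta-\eta^\star\rangle=O(\tau)$. Expanding $Z$ to second order in (9) completes (ii).

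If $\mathcal I=[0,1]$, take $\psi=\eta(1-\eta)(\mu_1-\mu_2)/\bar\mu(\eta)$. Since $\theta/L\le\varepsilon$, we have $\theta\tau=O(\mu_a+\varepsilon_D)$. Part (iii) follows from (6), (9) and (11). ∎

## IV. Effect of the Cycle Period

In this section, $Q\ne0$ and $\kappa=\lambda_{\max}/\lambda_{\min}$.

### A. Short cycles

**Corollary 1.** *Let $\varepsilon L\le1$ and let $\hat\mu$ be the point of $\bar\mu(\mathcal I)$ nearest to*
$$\mu^s=\sqrt{\frac{\operatorname{Tr}(RQ)}{\sigma^2\operatorname{Tr}(R^2)}}.$$
*Then $\zeta=J(\hat\mu)+O(\varepsilon(\sqrt\tau+\varepsilon L))$. Moreover,*
$$1\le\frac{J(\mu^s)}{J^o}\le\frac{\kappa+1}{2\sqrt\kappa}.$$
*Equality holds on the left if and only if $\operatorname{Tr}(RQ)\operatorname{Tr}R=\operatorname{Tr}Q\operatorname{Tr}(R^2)$. For each $\kappa$, the right side is the supremum over $M$, $R$ and $Q$.*

*Proof.* On $[0,L]$, up to factors $1+O(\theta)$, we have $\rho=1$, $\dot\rho=-\bar\mu\lambda$, $\delta=\alpha t$ and $\dot\delta=\alpha$. To the same accuracy, $K^v=\bar\mu\lambda/2$ and $K^q=1/(2\bar\mu\lambda)$. Substitution in (4) gives
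$$G(\eta)=\frac{(\mu_1-\mu_2)(L+1)}4\left[\frac{\operatorname{Tr}(RQ)}{\bar\mu}-\bar\mu\sigma^2\operatorname{Tr}(R^2)+O(\varepsilon\theta)\right].$$
The explicit part of the bracket vanishes at $\mu^s$ and has slope at most $-\sigma^2\operatorname{Tr}(R^2)$ in $\bar\mu$. Hence $\bar\mu(\eta^\star)=\hat\mu+O(\varepsilon\theta)$. By (3) and (6), $Z=J(\bar\mu)+O(\varepsilon\theta)$, so Theorem 1(i) gives the first claim.

With $\chi=\mu^s/\mu^o$, we have $J(\mu^s)/J^o=(\chi+\chi^{-1})/2$. Now $\chi^2$ is the ratio of $\operatorname{Tr}(RQ)/\operatorname{Tr}Q$ to $\operatorname{Tr}(R^2)/\operatorname{Tr}R$, and both lie in $[\lambda_{\min},\lambda_{\max}]$. This gives the bounds and the equality case. For $R=\operatorname{diag}(1,\dots,1,1/\kappa)$ and $Q$ supported on the last coordinate, $\chi^2\to1/\kappa$ as $M\to\infty$. ∎

The optimality asserted in [1, Theorem 1] thus holds to first order for white inputs, but fails in general, even for $L=1$ and a supervisor of vanishing variance. The fixed point in [1, Proposition 2] minimizes the EMSE with the component statistics held constant. It is then identified with the minimizer of the full steady-state expression, in which those statistics vary with $\eta$. These are different points.

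For example, take independent regressors, $R=\operatorname{diag}(1,0.01)$, $Q\propto\operatorname{diag}(0,1)$, $\mathcal I=[0,1]$, $\mu_1=\mu^o$ and $\mu_2=\mu^o/20$. Then $\chi^2=101/10001$. As $\tau,\varepsilon L\to0$, the combination is about 7 dB worse than its first filter running alone. Isotropic drift does not remove the effect: $Q\propto I$ gives $\chi^2=(\operatorname{Tr}R)^2/(M\operatorname{Tr}(R^2))$, which is below one unless $R\propto I$.

### B. Long cycles

**Corollary 2.** *For every $L$,*
$$\zeta=\min_{\eta\in\mathcal I}\sum_{m,n}\eta_m\eta_n\frac{\mu_m\mu_n\sigma^2\operatorname{Tr}R+\operatorname{Tr}Q}{\mu_m+\mu_n}+O\Big(\varepsilon\sqrt\tau+\frac1L\Big).$$

*Proof.* By (1), $\zeta_{mn}(\eta^\star)=\sum_k\lambda_kS^k_{mn}+O(1/L)$. The convex quadratic $\eta\mapsto\sum\eta_m\eta_n\zeta_{mn}(\eta^\star)$ has derivative $-2G(\eta^\star)$ at $\eta^\star$. Its minimum over $\mathcal I$ is therefore $Z(\eta^\star)$. Apply Theorem 1(i). ∎

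The leading term is the known model for filters running independently [2], [3]. For $\mathcal I=[0,1]$ it is at most $\min_nJ(\mu_n)$, so universality returns as $\varepsilon L\to\infty$ and $\tau\to0$.

### C. Intermediate cycles

When the supervisor saturates inside $(0,1)$, the second term in (6) survives and can be negative. The combination then runs with an essentially fixed weight. It resembles the Lookahead method [13], which corresponds to $\mu_2=0$.

**Corollary 3.** *For all parameters and all $\eta\in[0,1]$, $Z(\eta)\ge\frac12\kappa^{-1/4}J^o$. Conversely, for every sufficiently large $\kappa$, there is a scenario with $M=2$, $D=0$ and $\varepsilon=1/L$ in which*
$$\limsup_{L\to\infty,\ \mu_a\to0}\zeta/J^o\le15\,\kappa^{-1/4}.$$

*Proof.* The integrand of $p$ in (4) is decreasing, and its integral over $[0,L]$ is $K(1-\rho(L)^2)$. Hence $tK/L\le p(t)\le2K$ for $t\le L$, and
$$\tfrac12\sum_k\lambda_kK_k\le Z\le2\sum_k\lambda_kK_k.\tag{12}$$

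Let $\phi(y)=\sum_n\eta_ne^{-\mu_ny}$, $A(y)=\int_0^y\phi'^2$, $B(y)=\int_0^y\phi^2$ and $y_k=\lambda_kL$. The Cauchy–Schwarz inequality gives $1-\phi^2\le2\sqrt{AB}$. Both $A$ and $B$ are increasing, concave and zero at the origin. By (5), for any two modes,
$$K_j^v\,\lambda_kK_k^q\ge\frac{\lambda_j}4\sqrt{\frac{A(y_j)B(y_k)}{A(y_k)B(y_j)}}\ge\frac{\lambda_j}{4\sqrt\kappa}.$$
The arithmetic–geometric mean inequality applied to (12) gives
$$Z^2\ge\sigma^2\sum_{j,k}Q_kK^v_j\lambda_kK^q_k\ge\frac{(J^o)^2}{4\sqrt\kappa}.$$

For the converse, take
$$R=\operatorname{diag}(1,1/\kappa),\quad Q=\operatorname{diag}(0,\sigma^2\sqrt\kappa/L^2),\quad\mu_1=\kappa/L,\quad\mu_2=1/L,$$
and $\mathcal I=[\eta_0,1-\eta_0]$ with $\eta_0=\kappa^{-1/2}<1/2$. At $\eta=\eta_0$, the first mode has $\int_0^L\dot\rho^2\le\eta_0^2\mu_1+\mu_2=2/L$ and $1-\rho(L)^2\ge1-e^{-2}$. The second has $|\dot\rho|\le2\eta_0/L$ and $1-\rho(L)^2\ge\eta_0(1-e^{-1})$. By (5) and (12),
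$$Z(\eta_0)\le\frac{2\sigma^2}L\Big[\frac2{1-e^{-2}}+\frac{4\eta_0+1}{1-e^{-1}}\Big]\le\frac{15\sigma^2}L,$$
whereas $J^o\ge\sigma^2\kappa^{1/4}/L$. Fix $\kappa>15^4$. For large $L$, (6) forces $G(\eta_0)<0$, so $\eta^\star=\eta_0$. Theorem 1(i) concludes the proof. ∎

## V. Conclusion

We determined the steady state of two LMS filters with cyclic coefficients feedback for every cycle period, without separation assumptions. An unsaturated combination performs like one LMS filter, but its step size depends on $L$ and can be far from optimal for colored inputs. A saturated combination can outperform every LMS filter by a factor of order $\kappa^{1/4}$.

The results are first order in $\varepsilon$ and are informative for small $\mu_a$. They do not cover normalized supervisors or weights outside $[0,1]$. For dependent regressors with bounded $L$, Theorem 1(iii) gives the error formula but does not locate the equilibrium.

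## Appendix A: Proof of Proposition 2

Let $\mathcal F_i$ be generated by all the regressors, by $v(j)$ for $j<i$, and by $q_j$ for $j\le i$. The state $(a,z)$ is $\mathcal F_i$-measurable and has finite moments at each time. The $\omega_n=O_*(\varepsilon)$ are martingale differences. We use the Burkholder–Doob inequality: for martingale differences $X_j$ and $p\ge2$,
$$\Big\|\max_T\Big|\sum_{j\le T}X_j\Big|\Big\|_p\le C_p\Big(\sum_j\|X_j\|_p^2\Big)^{1/2}.\tag{13}$$

*Step 1: matrix products.* Let $\Gamma(i,j)$ be the largest norm of the time-ordered product $\prod_{k=j}^{i-1}(I-\mu(k)u_ku_k^T)$ over all choices $\mu(k)\in\{\mu_1,\mu_2\}$. By the law of large numbers, there is $b>D$ for which $\Lambda=\lambda_{\min}(\sum_{k=0}^{b-1}u_ku_k^T)$ has positive mean. Expanding the product gives, for each integer $p\ge1$,
$$\Gamma(b,0)^{2p}\le1-2p\mu_2\Lambda+\varepsilon^2Y_p,$$
where $Y_p$ is a fixed polynomial in the $|u_k|$. Thus $\mathbb E\,\Gamma(b,0)^{2p}\le1-c\varepsilon$ for small $\varepsilon$.

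Split $[j,i)$ into blocks of length $b$ and a remainder. The even blocks are mutually independent, as are the odd blocks, and the remainder has bounded moments. Submultiplicativity and Hölder's inequality give
$$\|\Gamma(i,j)\|_p\le C_pe^{-c_p\varepsilon(i-j)}.\tag{14}$$

*Step 2: reduction to additive noise.* Define $g_n^+=(1-\varepsilon)\check g_n+\omega_n$, starting from zero and using the same feedback weights as the filters. Then $y_n=x_n-g_n$ obeys
$$y_n^+=(I-\mu_nuu^T)\check y_n+(\varepsilon I-\mu_nuu^T)\check g_n.$$
Feedback only forms convex combinations. For any realized weights, the homogeneous transition from $j$ to $i$ therefore has norm at most $\Gamma(i,j)$ with respect to $\max_n|y_n|$. By variation of constants and (14),
$$\limsup_i\|z\|_p\le C_p\limsup_i\|g\|_{3p}.\tag{15}$$

*Step 3: a first bound.* Let $\bar g_\nu$ be the common value of the $\check g_n$ at iteration $\nu L$, and let $\eta_n^{(\nu)}$ be the weights used there. For $1\le t\le L$,
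$$g_n(\nu L+t)=(1-\varepsilon)^t\bar g_\nu+\Omega_{n,\nu}(t),\qquad\Omega_{n,\nu}(t)=\sum_{j=0}^{t-1}(1-\varepsilon)^{t-1-j}\omega_n(\nu L+j).$$
By (13), $\Omega_{n,\nu}(t)=O_*(\varepsilon\sqrt\ell)$. Moreover,
$$\bar g_{\nu+1}=(1-\varepsilon)^L\bar g_\nu+\sum_n\eta_n^{(\nu+1)}\Omega_{n,\nu}(L).\tag{16}$$
Since $1-(1-\varepsilon)^L\ge c\theta$, Minkowski's inequality and (15) give $z=O_*(\ell^{-1/2})$. This proves the proposition when $L\ge1/\varepsilon$.

*Step 4: refinement for $L<1/\varepsilon$.* By (7),
$$r^+=\check r+(\mu_1-\mu_2)uv+uu^T(\mu_1\check x_1-\mu_2\check x_2),\tag{17}$$
and $\check r=0$ at each feedback. Summing within a cycle and using (13) and Step 3 gives $r=O_*(\varepsilon\sqrt L)=O_*(\sqrt{\varepsilon\theta})$.

By (8) and (13), the largest partial sum of the $\Delta$ within a cycle is then $O_*(\varepsilon L)=O_*(\theta)$. The change of $a$ over the cycle is at most twice this quantity. Indeed, if $a$ ends above its starting value, it is never clipped from below after the last time it is at or below that value. Its rise is thus at most the sum of the remaining increments. The other case is symmetric. Hence $\eta_n^{(\nu+1)}-\eta_n^{(\nu)}=O_*(\theta)$.

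Replace $\eta_n^{(\nu+1)}$ by $\eta_n^{(\nu)}$ in (16). The driving terms become martingale differences, which by (13) contribute $O_*(\varepsilon\sqrt{L/\theta})=O_*(\sqrt\varepsilon)$ to $\bar g_\nu$. The replacement errors contribute $O_*(\theta^{-1}\cdot\theta\varepsilon\sqrt L)=O_*(\sqrt\varepsilon)$. Now (15) gives $z=O_*(\sqrt\varepsilon)$. The last two claims follow from (7) and (8). ∎

## Appendix B: Proof of Proposition 3

We treat two costs together, each viewed as a function of $\eta$ and $z$:
$$(c_\eta(z),\ \bar c(\eta),\ \beta)=(x^TRx,\ Z(\eta),\ 1/\varepsilon)\quad\text{or}\quad(x^TRr,\ G(\eta),\ \ell).$$
In both cases $\beta\ge\ell$.

*Step 1: a Poisson equation.* Fix $\eta$ and a mode. Let $b=(\eta_1,\eta_2)^T$, $s=(-1,1)^T$ and $E=\operatorname{diag}(e^{-\alpha_1},e^{-\alpha_2})$. Set $A_t=E$ for $t<L$ and $A_L=E\mathbf 1b^T$. With phases taken modulo $L$, the identity $p(L)=K$ gives
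$$P(t+1)=A_tP(t)A_t^T+N,\qquad N_{mn}=S_{mn}(1-e^{-\alpha_m-\alpha_n})=\mu_m\mu_n\sigma^2\lambda+Q_k+O(\varepsilon^3).$$
This mode contributes $z_k^TBz_k$ to the cost, where $z_k\in\mathbb R^2$ and $B=\lambda bb^T$ or $B=\lambda(bs^T+sb^T)/2$. Define
$$H_t=\sum_{j\ge0}\Phi_{t,j}^TB\,\Phi_{t,j},\qquad\Phi_{t,j}=A_{t+j-1}\cdots A_t,$$
so that $H_t=B+A_t^TH_{t+1}A_t$.

For $j\le L-t$, we have $\Phi_{t,j}=E^j$. Otherwise, write $j=L-t+\nu L+j_0$ with $1\le j_0\le L$. Then
$$\Phi_{t,j}=E^{j_0}\mathbf 1\,\rho(L)^\nu\,b^TE^{L-t}.$$
Here $\rho(L)\le e^{-\alpha_2L}$ is affine in $\eta$, with slope of magnitude $\delta(L)\le C\varepsilon Le^{-\alpha_2L}$. Thus $\Phi_{t,j}$ and its first two derivatives in $\eta$ are bounded by $C(1+\varepsilon j)^2e^{-\alpha_2j}$. For $j>L-t$, the bounds on $s^T\Phi_{t,j}$ gain a factor $\theta$, because $s^TE^{j_0}\mathbf 1=\delta(j_0)\le C\theta e^{-\alpha_2j_0}$. Summing over $j$ shows that $H_t$ and its first two derivatives are $O(1/\varepsilon)$ for the first cost and $O(\ell+\theta/\varepsilon)=O(\ell)$ for the second. In both cases they are $O(\beta)$.

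Let $\pi_1=0$, and let $\pi_t-\pi_{t+1}$ equal $\operatorname{Tr}(BP(t))$ minus its cycle average. By (1), $\operatorname{Tr}(BP(t))$ is a constant plus terms of size $O(\varepsilon e^{-2\alpha_2t})$. Hence $\pi_t$ and its first two derivatives in $\eta$ are $O(\varepsilon\ell)$. The function
$$h_t(\eta,z)=\sum_k\Big(\operatorname{Tr}\big[H^k_t(z_kz_k^T-P^k(t))\big]+\pi^k_t\Big)$$
then satisfies
$$h_t(\eta,z)-h_{t+1}(\eta,A_tz)-\sum_k\operatorname{Tr}(H^k_{t+1}N^k)=c_\eta(z)-\bar c(\eta),\tag{18}$$
where $A_t$ acts mode by mode. Its quadratic coefficients are $O(\beta)$ and its constant term is $O(\beta\varepsilon)$. The same holds for their first two derivatives in $\eta$.

*Step 2: decoupling the regressor.* Put $U=uu^T-R$. Let $W_t(a,z)$ be a matrix whose entries are quadratic forms in $z$ with $O(1)$ coefficients, plus $O(\varepsilon)$ constants. Suppose these coefficients and constants have Lipschitz bounds of the same orders in $a$. We claim that
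$$\langle\operatorname{Tr}(UW_t(a,z))\rangle=O(\varepsilon\,\varepsilon_D).\tag{19}$$

Let a superscript $-$ mark the state $D$ iterations earlier. This state is independent of $u_i$, so $\operatorname{Tr}(UW_t(a^-,z^-))$ has mean zero. That settles $D=0$. For $D>0$, we have $a-a^-=O_*(\sqrt\varepsilon)$. Also, $z-z^-=O_*(\varepsilon)$ apart from feedback jumps. These have size $O_*(\sqrt{\varepsilon\theta})$ and affect at most a fraction $D/L$ of the iterations. Since $\sqrt{\varepsilon\theta}/L\le\varepsilon$, replacing the state changes the average by $O(\varepsilon^{3/2})$. This proves (19).

*Step 3: the moving supervisor.* To handle saturation, define
$$\hat a=a_{\min}+\int_{a_{\min}}^a\min\Big\{1,\ \frac{\operatorname{dist}(y,\mathbb R\setminus[a_{\min},a_{\max}])}{\mu_a\theta}\Big\}\,dy,\qquad\hat\eta=f(\hat a).$$
The map $a\mapsto\hat a$ takes values in the interval, is constant on each side of it, and satisfies $|\hat a-a|\le\mu_a\theta$ on it. Its derivative is bounded by one and is $(\mu_a\theta)^{-1}$-Lipschitz.

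Let $V_t(a,z)=\psi(\hat a)h_t(\hat\eta,z)$. Then $V_{t+1}(a^+,\cdot)=V_{t+1}(a+\Delta,\cdot)$, and Taylor's formula gives
$$\begin{aligned}V_{t+1}(a^+,z^+)-V_{t+1}(a,z^+)={}&\Delta\,\partial_aV_{t+1}(a,\check z)+\Delta\,[\partial_aV_{t+1}(a,z^+)-\partial_aV_{t+1}(a,\check z)]\\&+O\Big(\frac{\Delta^2\beta(\varepsilon+|z^+|^2)}{\mu_a\theta}\Big).\end{aligned}$$
Each term has mean $O(\mu_a\beta\varepsilon^2)$. For the first, $\mathbb E[\Delta\mid\mathcal F_i]=O_*(\mu_a\varepsilon)$, and its cofactor is $\mathcal F_i$-measurable and $O_*(\beta\varepsilon)$. For the second, $\Delta=O_*(\mu_a\sqrt\varepsilon)$ and the bracket is $O_*(\beta\varepsilon^{3/2})$. For the third, $\Delta^2=O_*(\mu_a^2\varepsilon\theta)$.

Next, $I-\mu_nuu^T=e^{-\mu_nR}-\mu_nU+O(\varepsilon^2)$ and $\mathbb E[\omega_m\omega_n^T\mid\mathcal F_i]=Q+\mu_m\mu_n\sigma^2(R+U)$. Since $h$ does not couple different modes, (7) yields
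$$\mathbb E[V_{t+1}(a,z^+)\mid\mathcal F_i]=\psi(\hat a)\Big[h_{t+1}(\hat\eta,E\check z)+\sum_k\operatorname{Tr}(H^k_{t+1}N^k)\Big]+\beta\varepsilon\operatorname{Tr}(UW_t)+O_*(\beta\varepsilon^3),$$
with $W_t$ as in Step 2.

The vector $E\check z$ equals $A_tz$ evaluated at $\eta$. Evaluating it at $\hat\eta$ instead matters only when $t=L$, and changes the average by $O(\beta\varepsilon\mu_a\theta/L)=O(\mu_a\beta\varepsilon^2)$. We can therefore apply (18) at $\hat\eta$. Replacing $\hat a$ by $a$ in the resulting cost adds $O(\mu_a\theta\varepsilon)=O(\mu_a\beta\varepsilon^2)$. Since the increments of $V$ telescope,
$$\big\langle\psi(a)\,[c_\eta(z)-\bar c(\eta)]\big\rangle=O\big(\beta\varepsilon^2(\mu_a+\varepsilon_D)\big).\tag{20}$$
For the first cost with $\psi=1$, combine (20) with (19) for $W=xx^T$ to obtain (9). For the second cost and $D=0$, (20) is (10).

*Step 4: the supervisor update for $D>0$.* It remains to bound $\langle\psi(a)x^TUr\rangle$. Replacing $\psi(a)$ by $\psi(a^-)$ costs $O(\mu_a\varepsilon\theta)$. Feedback leaves $x$ unchanged, and $x^+=\sum_n\eta_nx_n^+-(\eta^+-\eta)r^+$. Iterating (7) and (17) over $D$ steps therefore gives
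$$x=x^-+X+O_*(\varepsilon^{3/2}+\mu_a\varepsilon\theta),\qquad r=\iota\,r^-+Y+O_*(\varepsilon^{3/2}).$$
Here $\iota\in\{0,1\}$ is deterministic, and $X,Y=O_*(\varepsilon)$ have mean zero given $\mathcal F_{i-D}$.

Expand $\psi(a^-)x^TUr$. The term in $x^-$ and $r^-$ has mean zero by independence from $u_i$. The terms pairing $X$ with $r^-$, or $x^-$ with $Y$, have mean zero because $U$ is $\mathcal F_{i-D}$-measurable. All others are $O_*(\varepsilon^2+\mu_a\varepsilon\theta)$. Since $\varepsilon^2=\varepsilon\theta/\ell\le\varepsilon\theta(1/L+\varepsilon)$, this proves (10). ∎

## Appendix C: Proof of Proposition 4

By (4) and (5), $\gamma=(\sigma^2/\lambda)\gamma^v+Q_k\gamma^q$, where
$$\gamma^v=K^v\rho\delta+\int_0^t\dot\rho\dot\delta,\qquad\gamma^q=K^q\rho\delta+\int_0^t\rho\delta.$$
Since $\rho>0$ and $\partial_\eta\rho=-\delta\le0$, both $K^q$ and $\gamma^q$ are nonincreasing in $\eta$. It suffices to bound
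$$\partial_\eta\gamma^v=(K^v)'\rho\delta-K^v\delta^2-\int_0^t\dot\delta^2.\tag{21}$$

Because $\alpha_2\rho\le-\dot\rho\le\alpha_1\rho$ and $1-\rho(L)^2=-2\int_0^L\rho\dot\rho$, we have $\alpha_2/2\le K^v\le\alpha_1/2$. Moreover, $K^v$ is convex in $\eta$, being the squared norm of an affine function divided by a positive concave function.

At $\eta=1$, we have $\rho=e^{-\alpha_1t}$ and $K^v=\alpha_1/2$. Using $\rho(L)\delta(L)=\int_0^L\rho(\dot\delta-\alpha_1\delta)$ and $\dot\delta+\alpha_1\delta=\alpha e^{-\alpha_2t}$, we find
$$(K^v)'(1)=\frac{-2\int_0^L\dot\rho\dot\delta-\alpha_1\rho(L)\delta(L)}{1-\rho(L)^2}=\frac{\alpha\alpha_1}{\alpha_1+\alpha_2}\cdot\frac{1-e^{-(\alpha_1+\alpha_2)L}}{1-e^{-2\alpha_1L}}\le\frac{\alpha\alpha_1}{\alpha_1+\alpha_2}.$$
By convexity, this also bounds $(K^v)'(\eta)$, and $(1-\eta)(K^v)'(\eta)\le K^v(1)-K^v(\eta)\le\alpha/2$. Writing $\rho=e^{-\alpha_1t}+(1-\eta)\delta$, we obtain
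$$(K^v)'\rho\delta\le\frac{\alpha\alpha_1}{\alpha_1+\alpha_2}e^{-\alpha_1t}\delta+\frac\alpha2\delta^2.\tag{22}$$

We also have the identity
$$\frac{\alpha_2}2\delta^2+\int_0^t\dot\delta^2=\alpha e^{-\alpha_1t}\delta+\frac\alpha2\delta^2+\alpha\alpha_2\int_0^te^{-\alpha_2s}\delta(s)\,ds,\tag{23}$$
since both sides vanish at $t=0$ and have derivative $\alpha e^{-\alpha_1t}\dot\delta$. Combining (21)–(23) with $K^v\ge\alpha_2/2$ gives
$$-\partial_\eta\gamma^v\ge\alpha\alpha_2\left[\frac{e^{-\alpha_1t}\delta(t)}{\alpha_1+\alpha_2}+\int_0^te^{-\alpha_2s}\delta(s)\,ds\right].$$

Under A.2, the right side is $\varepsilon$ times a fixed function of $\varepsilon t$. That function is continuous and positive on $(0,\infty)$, has positive slope at zero, and has a positive limit at infinity. Hence, for $t\le L$,
$$-\partial_\eta\gamma^v\ge c\varepsilon\min(1,\varepsilon t)\ge c\varepsilon\theta\,t/L.$$
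Averaging over $t=1,\dots,L$ and summing over the modes proves the proposition. ∎
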